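# Minimax Sample Complexity of Distributed Multi-Agent Reinforcement Learning Based on Local Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jing, Bai, George, Chakrabortty and Sharma showed that networked agents using graph-induced local value functions reach an $\epsilon$-stationary point of the Gaussian-smoothed global value in $O(d^3\epsilon^{-5})$ episodes, where $d$ is the number of policy parameters. We determine the optimal number of episodes for this task up to logarithmic factors. Consider $N$ agents with returns bounded by $J_0$. Suppose that each agent influences at most $n_0$ rewards, and that each reward is influenced by at most $D_0$ parameters. For smoothing radius $\delta$, a distributed one-point algorithm succeeds in $O\big(D_0(n_0N)^{3/2}J_0^3\,\delta^{-3}\epsilon^{-3/2}\big)$ episodes. In an explicit parameter range, we prove a lower bound that matches this in all six parameters, even for centralized algorithms that observe entire trajectories. For a fixed number of agents and the radius used by Jing et al., the minimax sample complexity in that range is $d^{5/2}\epsilon^{-9/2}$ up to logarithmic factors.

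## I. Introduction

In cooperative multi-agent reinforcement learning (MARL), agents with partial observations tune local policies to maximize the sum $J$ of their values. Zeroth-order optimization (ZOO) suits this task because it uses only observed returns. As $J$ may be nonsmooth and nonconvex, a standard target [1]–[4] is a policy parameter with $\|\nabla J^\delta\|^2\le\epsilon$, where $J^\delta$ is the Gaussian smoothing of $J$. Jing et al. [1] derived local value functions (LVFs) from the coupling graphs of the problem and reached this target in $O(d^3\epsilon^{-5})$ episodes, with $\delta$ of order $\epsilon/\sqrt d$. This leaves two questions: (i) what are the optimal powers of $d$ and $\epsilon$, and (ii) how must the cost grow with the network?

On the first question, residual feedback [2], [3] gives the same order $d^3\epsilon^{-5}$. Later work has mostly treated $(r,\varepsilon)$-Goldstein stationarity, which asks for a convex combination of gradients from an $r$-ball with norm at most $\varepsilon$. If one random sample can be evaluated at two points, $O(dr^{-1}\varepsilon^{-3})$ evaluations suffice [5], and matching lower bounds are known in certain ranges [6], [7]. With independent noisy evaluations, Liu et al. [8] obtain $O(d^2r^{-3}\varepsilon^{-3})$. These guarantees do not bound $\nabla J^\delta$ at a point, and we know of no published matching bounds for the criterion of [1]–[3].

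On the second question, local dependence has been exploited in multi-agent ZOO [1], [9] and in policy gradient methods [10], [11]. These works give upper bounds. With all local quantities fixed, the bound stated in [1] grows like $N^{11}$.

This paper makes three contributions.

(i). We give a distributed algorithm that replaces $d^3\epsilon^{-5}$ by $D_0d^{3/2}\epsilon^{-9/2}$, where $D_0\le d$ (Theorem 1). It uses the communication graph of [1]. If accuracy is measured per agent, a larger smoothing radius makes its cost independent of $N$ and $d$.

(ii). Our main result is a matching lower bound (Theorem 2). It holds for bounded rewards and Lipschitz values, with queries and outputs anywhere in $\mathbb R^d$.

(iii). The proof gives a way to make every bit of progress cost a number of episodes proportional to the dimension. Each bit is encoded in a nonsmooth functional of a hidden vector, which the objective itself evaluates at its stationary points.

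Sections II and III present the model and the local estimators. Section IV gives the algorithm, Section V the lower bound, and Section VI the conclusions. Proofs are in the two appendices.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $r_+=\max\{r,0\}$. For $\delta>0$, we write $f^\delta(\theta)=\mathbb E f(\theta+\delta u)$ with $u\sim\mathcal N(0,I)$.

## II. Multi-Agent Reinforcement Learning

We use the model of [1]. The agents $\mathcal V=\{1,\dots,N\}$ are coupled through a state graph $\mathcal G_S$, an observation graph $\mathcal G_O$ and a reward graph $\mathcal G_R$, all directed. For $X\in\{S,O,R\}$, let $\mathcal I_i^X$ consist of $i$ and its in-neighbors in $\mathcal G_X$.

At each time, agent $i$ draws an action from a policy with parameter $\theta_i\in\mathbb R^{d_i}$, given the states of $\mathcal I_i^O$. Its reward $r_i(t)$ is a function of the states and actions of $\mathcal I_i^R$. Its next state is drawn given the states and actions of $\mathcal I_i^S$. The draws of different agents are conditionally independent. With $\theta=(\theta_i)_i\in\mathbb R^d$, a fixed initial distribution and a discount factor $\gamma\in(0,1)$, put

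$$J_i(\theta)=\mathbb E\sum_{t\ge0}\gamma^tr_i(t),\qquad J=\sum_{i\in\mathcal V}J_i .$$

An *episode* is an independent run of the system under a chosen parameter. An episode of length $T_e$ gives agent $i$ the return $W_i=\sum_{t<T_e}\gamma^tr_i(t)$.

**Assumption 1.** All rewards satisfy $|r_i(t)|\le r_0$. We write $J_0=r_0/(1-\gamma)$.

**Assumption 2.** For each initial state, the value of agent $i$ is $L_i$-Lipschitz in $\theta$. We write $L=\sum_iL_i$.

Given $\delta$ and $\epsilon$, the goal is to find $\hat\theta$ with

$$\mathbb E\|\nabla J^\delta(\hat\theta)\|^2\le\epsilon. \tag{1}$$

## III. Local Value Functions and Their Derivatives

### A. Local Value Functions

Let $\mathcal G_{SO}=\mathcal G_S\cup\mathcal G_O$. Following [1], let $\mathcal I_i^L$ be the set of agents $j$ such that some member of $\mathcal I_j^R$ is reachable from $i$ in $\mathcal G_{SO}$. Here $i$ counts as reachable from itself. The LVF of agent $i$ is $\sum_{j\in\mathcal I_i^L}J_j$.

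We also need the reverse sets $A_j=\{i:j\in\mathcal I_i^L\}$. Let $P_j$ be the orthogonal projection of $\mathbb R^d$ onto the blocks in $A_j$, and fix bounds

$$n_0\ge\max_i|\mathcal I_i^L|,\qquad D_0\ge\max_j\sum_{i\in A_j}d_i .$$

Each block belongs to at most $n_0$ of the sets $A_j$. Hence, for all vectors $v,x_1,\dots,x_N$,

$$\sum_j\|P_jv\|^2\le n_0\|v\|^2,\qquad \Big\|\sum_jP_jx_j\Big\|^2\le n_0\sum_j\|P_jx_j\|^2. \tag{2}$$

The first assertion of the next lemma is contained in the proof of [1, Lemma 2].

**Lemma 1.** The functions $J_j$ and $\mathbb EW_j$ depend on $\theta$ only through $P_j\theta$. Under Assumption 2, $|J^\delta-J|\le\delta L\sqrt{D_0}$.

### B. Local Gradient and Curvature Estimates

Run one episode with parameter $x+\delta u$, where $u\sim\mathcal N(0,I_d)$. For a fixed $v\in\mathbb R^d$, define

$$\hat g=\frac1\delta\sum_jW_jP_ju,\qquad \hat h(v)=\frac1{\delta^2}\sum_jW_j\big(\langle P_ju,v\rangle P_ju-P_jv\big). \tag{3}$$

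These are the usual Gaussian gradient and Hessian estimators [4], [12], applied to each reward on its own coordinates. Let $F$ be the Gaussian smoothing of $\theta\mapsto\sum_j\mathbb EW_j$, and set

$$\Sigma^2=n_0ND_0J_0^2/\delta^2,\qquad \Lambda=n_0\sqrt{2D_0}\,J_0/\delta^2 .$$

**Lemma 2.** Under Assumption 1:

(i). $\mathbb E\hat g=\nabla F(x)$ and $\mathbb E\|\hat g\|^2\le\Sigma^2$.

(ii). $\mathbb E\hat h(v)=\nabla^2F(x)v$ and $\mathbb E\|\hat h(v)\|^2\le\Lambda^2\|v\|^2$.

(iii). $\|\nabla J^\delta-\nabla F\|\le\gamma^{T_e}\sqrt{n_0N}J_0/\delta$.

Both theorems are expressed through the ratio

$$\Theta=\frac{\sqrt{n_0N}\,J_0}{\delta\sqrt\epsilon}. \tag{4}$$

If $\Theta\le1$, then Lemma 2(iii) with $T_e=0$ shows that every parameter satisfies (1). We therefore assume $\Theta\ge1$.

## IV. Distributed RL Based on Local Curvature Correction

### A. Communication and Distributed RL Design

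The maximal strongly connected components $\mathcal V_l$ of $\mathcal G_{SO}$ are called clusters. All agents of $\mathcal V_l$ have the same set $\mathcal I_i^L$, denoted by $\mathcal I_l^{cl}$. We keep the connectivity requirement of [1].

**Assumption 3.** The communication graph is undirected, and each $\mathcal I_l^{cl}$ induces a connected subgraph of it.

A sum over $\mathcal I_l^{cl}$ can then be collected and broadcast along a spanning tree in at most $2n_0$ rounds. Two such passes compute (3) exactly.

The first pass delivers $\sum_{i\in\mathcal V_l}\langle u_i,v_i\rangle$ to all of $\mathcal I_l^{cl}$. The set $A_j$ is the union of the clusters with $j\in\mathcal I_l^{cl}$, so agent $j$ obtains $\langle P_ju,v\rangle$ by adding what it receives. The second pass delivers

$$\mu_l=\sum_{j\in\mathcal I_l^{cl}}W_j,\qquad \nu_l=\sum_{j\in\mathcal I_l^{cl}}W_j\langle P_ju,v\rangle .$$

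Agent $i\in\mathcal V_l$ now knows its blocks $\hat g_i=\mu_lu_i/\delta$ and $\hat h_i(v)=(\nu_lu_i-\mu_lv_i)/\delta^2$.

**Algorithm 1** (each agent updates its own block).

*Input:* $\theta^0,\delta,\beta,\eta,K,T_e$, and independent uniform numbers $\tau_k\in[0,1]$ shared before learning starts.

1. Let $g^0$ be the average of $\lceil1/\beta\rceil$ independent copies of $\hat g$ at $x=\theta^0$.
2. For $k=0,\dots,K-1$:
   - Set $v^k=\eta g^k$ and $\theta^{k+1}=\theta^k+v^k$.
   - Run one episode and compute (3) with $x=\theta^k+\tau_kv^k$ and $v=v^k$.
   - Set $g^{k+1}=(1-\beta)g^k+\beta\hat g+(1-\beta+\beta\tau_k)\hat h(v^k)$.

The update is a variant of recursive momentum [13] with a Hessian correction [14]–[16]. The step specific to MARL is the local form of $\hat h$ and its distributed computation.

### B. Convergence Analysis

**Theorem 1.** Let Assumptions 1 and 3 hold. Set $\beta=1/(16D_0\Theta^2)$ and $\eta=\sqrt\beta/(2\Lambda)$.

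(i). If Assumption 2 holds and $\delta\le\epsilon/(L\sqrt{D_0})$, then $|J^\delta-J|\le\epsilon$ everywhere.

(ii). For any $\delta>0$, if

$$K\ge128D_0\Theta^3=\frac{128\,D_0(n_0N)^{3/2}J_0^3}{\delta^3\epsilon^{3/2}},\qquad T_e\ge\log_\gamma\frac1{4\Theta},$$

then Algorithm 1 satisfies

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla J^\delta(\theta^k)\|^2\le\epsilon .$$

A uniformly random iterate thus satisfies (1). Step 1 adds at most $17D_0\Theta^2$ episodes.

**Remark 1** (Sample Complexity Analysis). Theorem 1 of [1] takes $\delta=\epsilon/(L\sqrt d)$ and requires $K\ge d^3B^2\epsilon^{-5}$, where $B\ge L^4n_0^2J_0^2$. At that radius, our requirement is

$$K\ge128\,D_0\,d^{3/2}(n_0N)^{3/2}(LJ_0)^3\epsilon^{-9/2}. \tag{5}$$

If local quantities are fixed, so that $d$ and $L$ are proportional to $N$, this improves $N^{11}\epsilon^{-5}$ to $N^6\epsilon^{-9/2}$. The radius $\epsilon/(L\sqrt{D_0})$ gives $N^{9/2}\epsilon^{-9/2}$.

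**Remark 2** (Scalability). Suppose $L_i\le L_0$ for all $i$. Take $\epsilon=N\bar\epsilon$ and $\delta=\bar\epsilon/(L_0\sqrt{D_0})$, so that both errors are at most $\bar\epsilon$ per agent. Then $K\ge128D_0^{5/2}n_0^{3/2}(L_0J_0)^3\bar\epsilon^{-9/2}$ suffices, whatever the values of $N$ and $d$.

## V. A Matching Lower Bound

### A. Minimax Optimality

Fix $\gamma\in[1/2,1)$, $r_0$, $L_0$, and positive integers $d_0,m_0,n_0,N$ with $\min\{2,n_0\}\le m_0\le n_0\le N$. Let $\mathfrak M$ be the class of $N$-agent problems that satisfy Assumptions 1 and 2 with

$$L_i=L_0,\qquad d_i=d_0,\qquad |\mathcal I_i^L|\le n_0,\qquad |A_i|\le m_0\qquad(i\in\mathcal V).$$

Put $D_0=m_0d_0$. An algorithm may be centralized, adaptive and randomized. It may know the graphs and observe all states, actions and rewards in episodes of any length.

**Theorem 2.** There is an absolute constant $C$ with the following property. Suppose that

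$$\Theta\ge C,\qquad(\ln\Theta)^C\le D_0\le\Theta^{1/8},\qquad L_0\ge(\ln\Theta)^C\frac{J_0}{\delta\,\Theta^{3/4}}. \tag{6}$$

Then every algorithm that uses at most $D_0\Theta^3/(\ln\Theta)^C$ episodes violates (1) on some problem in $\mathfrak M$.

The conditions (6) cover the parameter choice of [1].

**Corollary 1.** Fix $\gamma,r_0,L_0$, and let $\delta=\epsilon/(L\sqrt d)$ with $L=NL_0$. Suppose that $\epsilon$ is sufficiently small, $N\le1/\epsilon$, and $(\ln\frac1\epsilon)^{C+1}\le D_0\le\epsilon^{-1/6}$. Then the minimax number of episodes needed for (1) on $\mathfrak M$ equals the right side of (5), up to factors polylogarithmic in $1/\epsilon$. For fixed $N$, it is $d^{5/2}\epsilon^{-9/2}$ up to such factors.

**Remark 3** (Comparison with Goldstein Stationarity). At the comparable radius $r=\delta\sqrt d$ and accuracy $\varepsilon=\sqrt\epsilon$, the bound of [8] is of order $d^2\epsilon^{-9/2}$. By Corollary 1, criterion (1) is harder by a factor $\sqrt d$, up to logarithms. A lower bound for that Goldstein problem therefore cannot give Theorem 2.

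### B. Design of the Hard Instances

Symbols introduced here and in Appendix B are local to these two parts. Let $T$ be large and $\ell=\lceil\ln^2T\rceil$. We write $X\lesssim Y$ if $X\le\ell^{c}Y$, and call a quantity *negligible* if it is at most $T^ce^{-\ell/c}$. In both cases $c$ is an absolute constant.

Let $z$ have independent coordinates, each distributed as $\mathcal N(0,\ell^{-2})$ conditioned on $[-1,1]$. For Lipschitz $f$, put $\bar f(y)=\mathbb Ef(y+z)$, so that $\nabla\bar f(y)=\mathbb E\nabla f(y+z)$. We say that $y$ is *flat* for $f$ if $\|\nabla\bar f(y)\|\le1/4$.

A *lock* on $\mathbb R^q$ consists of a fixed function $\Phi$ and, for each *secret* $\sigma\in\{\pm1\}$, a distribution of pairs of functions $(U,V)$. It has parameters $200\le R\le M$, $S\le T/4$, $\lambda$ and an integer $Q\ge1$, subject to three requirements. The first two must hold for every realization.

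- **(P1)** $\|\Phi\|_\infty+\|U\|_\infty+\|V\|_\infty\le S$, and all three functions are $\lambda$-Lipschitz.
- **(P2)** If $|\alpha|,|\beta|\le1$ and $y$ is flat for $\Phi+\alpha U+\beta V$, then $|\bar U(y)|+|\bar V(y)|\le M$. If also $\alpha=1$, then $\sigma\bar V(y)\ge R$.
- **(P3)** A *query* specifies $y$, $|\alpha|,|\beta|\le1$ and $|b|\le T/2-S$. It returns a fresh random sign with mean $(b+\alpha U(y)+\beta V(y))/T$. For any algorithm making at most $Q$ queries, the transcript laws under the two secrets are at negligible total variation distance.

Thus the value of $\bar V$ at any flat point of $\Phi+U+\beta V$ determines the secret, but $Q$ queries do not. The first lemma produces the factor of dimension.

**Lemma 3.** For every integer $D$ with $\ell^5\le D\le T^{1/4}$, there is a lock with

$$q=2D,\qquad R=200,\qquad M\lesssim1,\qquad S,\lambda\lesssim D^2,\qquad DT^2\lesssim Q\le DT^2 .$$

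The second lemma arranges locks in $B$ stages that must be opened in order.

**Lemma 4.** Take a lock and an integer $B\ge1$ with $BQ\le T^4$. One can construct $(\Phi',U',V')$ with parameters

$$q'=\ell q+4\ell+2,\qquad Q'=BQ,\qquad BR\le R'\lesssim BM,$$

$$M'=2\cdot10^4R',\qquad S'\lesssim S+R',\qquad \lambda'\lesssim\lambda+(BM+S)/R,$$

which is a lock whenever $S'\le T/4$. In that case, an algorithm making fewer than $Q'$ queries outputs a flat point of $\Phi'+U'$ with negligible probability.

Lemma 3 uses the moment-matching priors of Lepski, Nemirovski and Spokoiny [17] and Cai and Low [18]. Hidden paths and sequentially revealed chains are standard in stationarity lower bounds [19], [20]. The closest construction is that of Xia and Yuan [6]. For smooth objectives with reusable samples, they attach a high-dimensional estimation task to each stage of a chain, and they nest chains to a fixed depth. Our stages instead rely on a nonsmooth functional, and a periodic background keeps the objective bounded on both sides without creating easy stationary points.

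## VI. Conclusions

The sample complexity of the LVF framework of [1] is governed by the local dimension $D_0$ and the ratio $\Theta$. A distributed algorithm succeeds in $O(D_0\Theta^3)$ episodes. Under (6), centralization can save at most logarithmic factors in the worst case over $\mathfrak M$.

The upper bound holds for all coupling graphs. The lower bound concerns a prescribed smoothing radius. It leaves open the logarithmic factors, parameters outside (6), and the sharp dependence on $m_0$ when $m_0>n_0$.

## Appendix A: Proofs for the Upper Bound

*Proof of Lemma 1.* The set $A_j$ consists of the agents from which a member of $\mathcal I_j^R$ is reachable in $\mathcal G_{SO}$. It therefore contains $\mathcal I_j^R$ and every $\mathcal G_{SO}$ in-neighbor of its own members. Hence the states and actions of $A_j$ form a Markov chain whose law involves only $P_j\theta$, and this chain determines $r_j(t)$. It follows that

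$$|J_j^\delta-J_j|\le L_j\delta\,\mathbb E\|P_ju\|\le L_j\delta\sqrt{D_0}.$$

Summing over $j$ finishes the proof. ∎

*Proof of Lemma 2.* Let $f$ be bounded and depend only on $P_j\theta$. Differentiating the Gaussian density on the range of $P_j$ gives

$$\nabla f^\delta(x)=\delta^{-1}\mathbb E[f(x+\delta u)P_ju],\qquad \nabla^2f^\delta(x)=\delta^{-2}\mathbb E[f(x+\delta u)(P_juu^\top P_j-P_j)].$$

With Lemma 1, this proves both expectation formulas.

By (2) and $|W_j|\le J_0$, we have $\mathbb E\|\hat g\|^2\le n_0J_0^2\delta^{-2}\sum_j\mathbb E\|P_ju\|^2\le\Sigma^2$. Next,

$$\mathbb E\|\langle P_ju,v\rangle P_ju-P_jv\|^2=(\operatorname{rank}P_j+1)\|P_jv\|^2\le2D_0\|P_jv\|^2 .$$

The two inequalities in (2) now give (ii).

For (iii), the gradient formula implies $\|\nabla f^\delta\|\le\|f\|_\infty/\delta$, because $\mathbb E|\langle P_ju,e\rangle|\le1$ for unit vectors $e$. Apply this to $f=J_j-\mathbb EW_j$, which is bounded by $\gamma^{T_e}J_0$, and use (2). ∎

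*Proof of Theorem 1.* Part (i) follows from Lemma 1.

For (ii), let $e^k=g^k-\nabla F(\theta^k)$ and $Z^k=g^{k+1}-(1-\beta)g^k$. Write $\mathbb E_k$ for expectation given the randomness used before iteration $k$. By Lemma 2,

$$\mathbb E_kZ^k=\int_0^1\frac{d}{d\tau}\Big[(1-\beta+\beta\tau)\nabla F(\theta^k+\tau v^k)\Big]d\tau=\nabla F(\theta^{k+1})-(1-\beta)\nabla F(\theta^k).$$

Thus $e^{k+1}=(1-\beta)e^k+Z^k-\mathbb E_kZ^k$. Since $2\Lambda^2\eta^2=\beta/2$, Lemma 2 also gives

$$\mathbb E\|e^{k+1}\|^2\le(1-\beta)\mathbb E\|e^k\|^2+2\beta^2\Sigma^2+\tfrac\beta2\mathbb E\|g^k\|^2 .$$

Step 1 ensures $\mathbb E\|e^0\|^2\le\beta\Sigma^2$. Summing and dividing by $\beta$,

$$\sum_{k<K}\mathbb E\|e^k\|^2\le\Sigma^2+2K\beta\Sigma^2+\frac12\sum_{k<K}\mathbb E\|g^k\|^2. \tag{7}$$

Lemma 2(ii) implies that $\nabla F$ is $\Lambda$-Lipschitz. As $\Lambda\eta\le1/2$,

$$F(\theta^{k+1})-F(\theta^k)\ge\frac\eta2\Big(\|\nabla F(\theta^k)\|^2+\frac12\|g^k\|^2-\|e^k\|^2\Big).$$

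Sum this over $k$, and use (7), $|F|\le NJ_0$ and $\Sigma^2=D_0\Theta^2\epsilon$. We obtain

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\theta^k)\|^2\le\frac{4NJ_0}{\eta K}+\frac{\Sigma^2}K+2\beta\Sigma^2\le\frac{(32\sqrt2+1)D_0\Theta^3}{K}\epsilon+\frac\epsilon8\le\frac\epsilon2 .$$

Finally, $\|\nabla J^\delta-\nabla F\|\le\sqrt\epsilon/4$ by Lemma 2(iii). The claim follows from Minkowski's inequality, since $2^{-1/2}+1/4<1$. ∎

## Appendix B: Proofs for the Lower Bound

Both constructions use a *chart of spacing $P$* on a space $\mathbb R^{2p}$. Given a point $x$, let $P\mathbf m$ be a nearest point of $P\mathbb Z^{2p}$, with ties broken by a fixed rule. The entries of $x-P\mathbf m$ are the *offsets*. At least $p$ entries of $\mathbf m$ have the same parity, and we *select* $p$ such indices by a fixed rule depending only on $\mathbf m$. Put $\varsigma=1$ if that parity is even, and $\varsigma=-1$ otherwise.

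### A. Proof of Lemma 3

*Step 1: priors.* Let $E_\ell$ be the error of best uniform approximation of $|w|^{4/3}$ on $[-1,1]$ by polynomials of degree at most $\ell$. Bernstein [21] proved that $\ell^{4/3}E_\ell$ has a positive limit. Hence $E_\ell\ge5\ell^{-2}$ for large $T$.

By the Hahn–Banach and Riesz theorems, some signed measure of norm one on $[-1,1]$ annihilates these polynomials and integrates $|w|^{4/3}$ to $E_\ell$. Doubling its positive and negative parts gives probability measures $\mu_{+1}$ and $\mu_{-1}$. They have equal moments up to order $\ell$, and for some $m^*\in[0,1]$,

$$\int|w|^{4/3}\,d\mu_\sigma=m^*+\sigma E_\ell .$$

For secret $\sigma$, draw $w$ from $\mu_\sigma^{\otimes D}$ conditioned on

$$\Big|\frac1D\sum_i|w_i|^{4/3}-m^*-\sigma E_\ell\Big|\le\ell^{-2}. \tag{8}$$

By Hoeffding's inequality, the conditioning removes probability at most $2e^{-2\ell}$.

*Step 2: construction.* Let $v=\mathbb Ez_1^2\le1$. Define $\psi$ by $\psi(0)=0$ and

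$$\psi'(12m+r)=(-1)^m(3vr-r^3),\qquad m\in\mathbb Z,\ |r|\le6 .$$

Both $\psi$ and $\psi'$ are bounded by absolute constants. Since $z_1$ is symmetric, $\bar\psi'(12m+r)=-(-1)^mr^3$ for $|r|\le5$. For $5\le|r|\le6$, the values being averaged have one sign and modulus at least $52$. Thus $|\bar\psi'(12m+r)|\ge1$ whenever $1\le|r|\le6$.

Use the chart of spacing $12$ on $\mathbb R^{2D}$. Let $o$ be the vector of all offsets of $y$, and let $\xi\in\mathbb R^D$ be the selected ones. With $\kappa=200\ell^8$, define

$$h(y)=\min\{1,(3-\|o\|_\infty)_+\}\,\kappa D^{-1/2}\langle w,\xi\rangle,$$

$$\Phi(y)=\kappa D\sum_i\psi(y_i),\qquad U=\varsigma h,\qquad V=\ell^{-6}(h-\kappa m^*).$$

The functions $h$ and $\varsigma h$ vanish near the cell boundaries. They are bounded by $3\kappa\sqrt D$ and are $4\kappa\sqrt D$-Lipschitz. So (P1) holds with $S,\lambda\lesssim D^2$, for every $w\in[-1,1]^D$.

*Step 3: property (P2).* Let $y$ be flat for $\Phi+\alpha U+\beta V$. If $\|o\|_\infty>1$, then $\|\nabla\bar\Phi(y)\|\ge\kappa D>8\kappa\sqrt D+1/4$, which contradicts flatness. Hence $\|o\|_\infty\le1$, and $h$ is affine on the support of $y+z$.

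Put $x=\sqrt D\,\xi$. The partial derivative of $\bar\Phi+\alpha\bar U+\beta\bar V$ in the $i$-th selected coordinate is

$$\varsigma\kappa D^{-1/2}\big[(\alpha+\varsigma\beta\ell^{-6})w_i-x_i^3\big].$$

Flatness and the Cauchy–Schwarz inequality give

$$\frac1D\sum_i|x_i^3-\alpha w_i|\le\ell^{-6}+\frac1{4\kappa}\le2\ell^{-6}.$$

Real cube roots satisfy $|r^{1/3}-r'^{1/3}|\le2|r-r'|^{1/3}$. By Jensen's inequality, $D^{-1}\sum_i|x_i-(\alpha w_i)^{1/3}|\le3\ell^{-2}$. Since $\bar h(y)=\kappa D^{-1}\langle w,x\rangle$, it follows that

$$\Big|\frac{\bar h(y)}\kappa-\frac{\alpha^{1/3}}D\sum_i|w_i|^{4/3}\Big|\le3\ell^{-2}.$$

Consequently $|\bar U(y)|+|\bar V(y)|\le M:=4\kappa$. If $\alpha=1$, then (8) yields

$$\sigma\bar V(y)\ge\ell^{-6}\kappa\,(5-1-3)\ell^{-2}=200 .$$

*Step 4: property (P3).* Let $\zeta=6\kappa/(\sqrt D\,T)$ and $Q=\lfloor1/(10\zeta^2)\rfloor$. At negligible cost, we drop the conditioning (8).

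Fix the random seed of the algorithm and all coordinates of $w$ except $w_i$. Given the earlier answers, the next answer has probabilities

$$p_\pm(w_i)=\tfrac12\big(1\pm(\mu+\nu w_i)\big),\qquad|\mu|\le\tfrac12,\quad|\nu|\le\zeta .$$

The probability $p_\pi(w_i)$ of an answer sequence $\pi$ is a product of such factors, so it is a polynomial $\sum_jp_{\pi,j}w_i^j$. For complex $w_i$ with $|w_i|=2$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_\pm|p_\pm(w_i)|\Big)^2\le\sum_\pm\frac{|p_\pm(w_i)|^2}{p_\pm(0)}=1+\frac{4\nu^2}{1-\mu^2}\le1+\frac{16}3\zeta^2 .$$

Summing over the answers from last to first, we get $\sum_\pi|p_\pi(w_i)|\le e^{8Q\zeta^2/3}\le2$ on this circle. Cauchy's integral formula then gives $\sum_\pi|p_{\pi,j}|\le2^{1-j}$.

The moments of $\mu_{+1}$ and $\mu_{-1}$ agree up to order $\ell$, and the higher ones differ by at most $2$. Switching the law of $w_i$ from one to the other therefore changes the transcript law by at most $2^{1-\ell}$ in total variation. Switching the $D$ coordinates one at a time proves (P3). ∎

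### B. Proof of Lemma 4

*Step 1: construction.* Set

$$W=\frac R{200},\quad H=2\ell\Big(\frac MW+4\Big),\quad R'=WHB,\quad M'=2\cdot10^4R',\quad P=16M',\quad p=2\ell+1 .$$

Then $W\ge1$ and $BR\le R'\lesssim BM$. The variables are $x\in\mathbb R^{2p}$ and $y_1,\dots,y_\ell\in\mathbb R^q$.

In the chart of spacing $P$, write the selected offsets of $x$ as $(WHs,Wa)$ and the others as $x'$. Here $s\in\mathbb R$, and $a=(a^0,a^1)$ consists of two *registers* in $\mathbb R^\ell$. We abbreviate $a^{(t)}=a^{t\bmod2}$.

Draw independent uniform *passwords* $\sigma^1,\dots,\sigma^B\in\{\pm1\}^\ell$. Given these, draw independent copies $(U_{t,n},V_{t,n})$ of the lock with secrets $\sigma_n^t$, for $t\le B$ and $n\le\ell$.

Let $s_t=1000t$ for $t\le B$, and let $s_{B+1}=2000B$. For $1\le t\le B$, define

$$\phi_t=\min_n\sigma_n^ta_n^{(t)},\qquad c_t=\max\{s_t-s,\ \phi_t+(s-s_{t+1})_+\}.$$

Complete these by $\phi_0=\infty$, $c_0=100-\|a\|_\infty$ and $c_{B+1}=s_{B+1}-s$. Let $c_*=\min_{0\le t\le B+1}c_t$. The set $\{c_*>0\}$ is a corridor along the $s$-axis, and passing $s_t$ inside it requires password $t$.

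With $\rho(r)=\min\{1,r_+/20\}$, put

$$\chi_t=\rho\big(2\min\{40-|s-s_t|,\ \phi_{t-1},\ c_0\}\big),\qquad \omega=\min\{1,(2-8\|x'\|_\infty/P)_+\}.$$

For the new secret $\sigma$, define

$$\begin{aligned}
\Phi'&=-\sum_i\operatorname{dist}(x_i,2P\mathbb Z)+\sum_n\Phi(y_n),\\
U'&=\omega\Big[4\varsigma WHs_+\rho(c_*)+\sum_{t=1}^B\sum_{n=1}^\ell\chi_t\Big(U_{t,n}(y_n)+\frac{\varsigma a_n^{(t)}}{100}V_{t,n}(y_n)\Big)\Big],\\
V'&=\sigma\omega WH(s-s_B)_+\rho(c_*).
\end{aligned}$$

The functions $U'$ and $V'$ vanish unless all offsets have modulus at most $P/4$, so they are globally continuous. The two terms containing $\rho(c_*)$ have sup norms summing to at most $9000R'$. The $\chi_t$ have disjoint supports. Both $\chi_t$ and $\chi_ta_n^{(t)}/100$ are bounded by $1$ and are $\frac12$-Lipschitz in $(s,a)$ for the maximum norm.

Hence (P1) holds with $S'=\ell S+2pP+M'$. By the product rule,

$$\lambda'\lesssim\lambda+HB+S/W\lesssim\lambda+(BM+S)/R .$$

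*Step 2: reduction of (P2) to the variables $(s,a)$.* Consider a flat point of $f=\Phi'+\alpha U'+\beta V'$. Let $\mathcal B$ be the maximum-norm ball of radius one about its coordinates $(s,a)$. The perturbation $z$ keeps these coordinates in $\mathcal B$, and at most one $\chi_t$ is nonzero on $\mathcal B$.

For that $t$, the gradient of $\bar f$ in $y_n$ is the gradient of $\bar\Phi+\alpha_n\bar U_{t,n}+\beta_n\bar V_{t,n}$, with $|\alpha_n|,|\beta_n|\le1$. Property (P2) of the given lock yields

$$|\bar U_{t,n}(y_n)|+|\bar V_{t,n}(y_n)|\le M. \tag{9}$$

Therefore $|\bar U'|+|\bar V'|\le9000R'+\ell M\le M'$.

From now on let $\alpha=1$. Average over the perturbations of the $y_n$ first, which replaces the inner functions by the numbers in (9).

Suppose that some $|x_i'|>1$. The corresponding partial derivative of $\bar\Phi'$ is $\pm1$, while the other terms contribute at most $8M'/P=1/2$. This contradicts flatness. So $\|x'\|_\infty\le1$, and $\omega=1$ at all perturbed points. Up to terms independent of $(s,a)$, we then have

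$$\varsigma f=WH\,\Gamma-W\|a\|_1+\sum_{t,n}\chi_t\Big(\varsigma\bar U_{t,n}+\frac{a_n^{(t)}}{100}\bar V_{t,n}\Big), \tag{10}$$

where

$$\Gamma=-|s|+g(s)\rho(c_*),\qquad g(s)=4s_++\varsigma\beta\sigma(s-s_B)_+ .$$

To contradict flatness, it suffices to find one direction in which (10) increases almost everywhere on $\mathcal B$, at a rate above $1/4$ per unit length in $x$.

Call $t\in\{1,\dots,B\}$ *relevant* if $c_t<20$ and $c_0>0$ at some point of $\mathcal B$. At such a point $s_t-20<s<s_{t+1}+120$, so at most one index of each parity is relevant. Give a register the target $50\sigma^t$ if it has a relevant index $t$, and the target $0$ otherwise. Let $e$ be the coordinatewise sign of the target minus $a$, evaluated at the center of $\mathcal B$.

Near almost every point of $\mathcal B$ with $0<c_*<20$, the function $c_*$ has one of two forms:

- a *wall*, where $c_*=c_t=s_t-s$ for some $1\le t\le B+1$;
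- a *side*, where $c_*=100-|a_n^j|$, or $c_*=\sigma_n^ta_n^{(t)}+(s-s_{t+1})_+$ with $t$ relevant.

A side has $s$-derivative $0$ or $1$. It involves one coordinate of $a$, and it increases at unit rate when that coordinate moves along $e$. Indeed, $|a_n^j|>80$ for the first kind of side, and $\sigma_n^ta_n^{(t)}<20$ for the second. In particular, moving any single coordinate along $e$ does not decrease $\rho(c_*)$ on $\mathcal B$.

*Step 3: location of the flat points.* First suppose that $s\le500$ at the center. Then no index is relevant, and all $\chi_t$ vanish on $\mathcal B$. If some coordinate of $a$ has modulus above $1$, moving it toward zero increases (10) at rate at least $1$. Otherwise $\rho(c_*)=1$ and $\partial_s\Gamma\ge1$ on $\mathcal B$, which again gives rate at least $1$.

Hence $s>500$. On $\mathcal B$ we then have $3\le g'\le5$ and $g\ge1400$. Since $c_*$ is $2$-Lipschitz for the maximum norm, either $c_*<20$ throughout $\mathcal B$, or $c_*\ge16$ throughout $\mathcal B$. This leaves three cases.

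(a) *$c_*<20$ on $\mathcal B$.* Use the direction $(-1,2e)$ in $(s,a)$. Along it, every wall and side has derivative at least $1$. Almost everywhere, the derivative of $\Gamma$ is $1$ where $c_*\le0$, and at least $1-5+70$ where $c_*>0$.

(b) *$c_*\ge16$ on $\mathcal B$, and no point of $\mathcal B$ has $c_*=c_t=s_t-s<20$ for any $t$.* Use the direction $(1,0)$. Here $\rho(c_*)$ is at least $4/5$ and nondecreasing in $s$, so $\partial_s\Gamma\ge-1+3\cdot\frac45>1$.

In cases (a) and (b), (9) shows that the derivative of (10) along the chosen direction is at least

$$WH-4\ell W-\ell M=WH/2 .$$

The direction has length at most $W\sqrt{H^2+8\ell}\le\sqrt2\,WH$ in $x$. The rate is thus at least $1/(2\sqrt2)>1/4$, so neither case occurs.

(c) *$c_*\ge16$ on $\mathcal B$, and $c_*=c_t=s_t-s<20$ at some point of $\mathcal B$.* Throughout $\mathcal B$ we then have

$$14\le s_t-s\le22,\qquad c_0\ge16,\qquad\phi_{t-1}\ge16 .$$

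For $t\ge2$, the last inequality follows from $c_{t-1}\ge16$ and $s_{t-1}<s<s_t$.

Suppose that $t\le B$. Then $\chi_t=1$ on $\mathcal B$, so every $\alpha_n$ equals $1$. Property (P2) of the given lock yields $\sigma_n^t\bar V_{t,n}\ge200W$ for all $n$. The index $t$ is relevant, and $\phi_t<20$ at some point of $\mathcal B$. So for some $n$, the entry of $e$ at the coordinate $a_n^{(t)}$ is $\sigma_n^t$. Moving that coordinate along $e$ gives (10) a derivative of at least $-W+2W$. This is rate $1$ in $x$, a contradiction.

Therefore $t=B+1$, and every flat point satisfies

$$\phi_B\ge16,\qquad\sigma\bar V'\ge\tfrac45WH(1000B-22)\ge R'. \tag{11}$$

This proves (P2).

*Step 4: property (P3).* Consider an algorithm making at most $BQ$ queries. A query *hits* $t$ if $\phi_t>0$, which requires the sign pattern of $a^{(t)}$ to be $\sigma^t$. It lies in *window* $t$ if $|s-s_t|<40$. The windows are disjoint and do not depend on the instance.

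Fix $t\le B$. Obtain $U^{[t]}$ from $U'$ by deleting the terms with $\chi_j$ for $j>t$, and by replacing $c_*$ with $\min\{c_0,\dots,c_{t-1},s_t-s\}$. At a query that hits none of $t,\dots,B$, we claim that

$$(U',V')=(U^{[t]},0). \tag{12}$$

Indeed, $\chi_j=0$ for $j>t$ at such a query. If $s<s_t$, then $c_j=s_j-s$ for all $j\ge t$, and $(s-s_B)_+=0$. If $s\ge s_t$, take the largest $j\le B+1$ with $s_j\le s$. Then $c_j\le0$, so both versions of $\rho(c_*)$ vanish. This proves (12).

Run the algorithm against $(U^{[t]},0)$, and stop it if it completes $Q$ queries in window $t$. This run does not involve $\sigma^{t+1},\dots,\sigma^B$. It involves $\sigma^t$ only through the locks $(U_{t,n},V_{t,n})$, and these affect only queries in window $t$.

Given the passwords and all other locks, the stopped run makes at most $Q$ queries to lock $(t,n)$. These queries are admissible, because their additive term has modulus at most

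$$T/2-S'+9000R'+(\ell-1)S\le T/2-S .$$

By (P3), we may replace the $\ell$ locks of stage $t$, one at a time, by locks with secret $+1$. This changes the joint law of passwords and transcript negligibly. After the replacement, the transcript is independent of $\sigma^t,\dots,\sigma^B$. It then hits one of $t,\dots,B$ with probability at most $B^2Q2^{-\ell}$, which is negligible.

By (12), the true run and the stopped run can be coupled to agree up to and including the choice of the first query that hits an index $\ge t$, unless the stopping occurs earlier. Take a union bound over $t$. Outside an event of negligible probability, for every $t$, any query hitting an index $\ge t$ is preceded by at least $Q$ queries in window $t$.

A query hitting $B$ would then have at least $BQ$ predecessors, which is impossible. Hence $B$ is hit with negligible probability. Until $B$ is hit, (12) shows that the answers do not depend on $\sigma$. This proves (P3).

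For the last assertion of the lemma, count the output as one more query. By (11), a flat output hits $B$. ∎

### C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Set $T=\Theta/(128\ln^2\Theta)$, so that $64\ell T\le\Theta$.

Start from Lemma 3 and apply Lemma 4 four times with the same $B$. By induction, after $i\le4$ applications,

$$B^i\le R\le M\lesssim B^i,\quad S\lesssim D^2+B^i,\quad\lambda\lesssim D^2+B,\quad q\lesssim D,\quad B^iDT^2\lesssim Q\le B^iDT^2 .$$

Choose $B=\lfloor T^{1/4}\ell^{-c}\rfloor$ and $D=\lfloor D_0\ell^{-c}\rfloor$, with a sufficiently large absolute constant $c$. For $C$ large enough, (6) gives $\ell^5\le D\le T^{1/4}$, and at every level $S\le T/4$ and $Q\le T^4$. The final lock satisfies

$$q\le D_0/2,\qquad\lambda\lesssim\Theta^{1/4},\qquad D_0\Theta^3\lesssim Q .$$

Let $f=\Phi+U$ be drawn from this lock, and put

$$G(\vartheta)=\frac1Tf\Big(\frac{\vartheta}{\ell\delta}\Big)\in[-1/4,1/4].$$

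A random sign with mean $G(\vartheta)$ is the answer to an admissible query, with $y=\vartheta/(\ell\delta)$, $\alpha=1$, $\beta=0$ and $b=\Phi(y)$. Moreover,

$$\|\ell\delta T\,\nabla G^\delta(\vartheta)-\nabla\bar f(y)\|\le2\lambda\Pr(\|u\|_\infty>\ell)\le1/8 .$$

By Lemma 4, the output $\hat\vartheta$ of any algorithm that observes fewer than $Q$ such signs satisfies

$$\Pr\Big(\|\nabla G^\delta(\hat\vartheta)\|\ge\frac1{8\ell\delta T}\Big)\ge\frac12. \tag{13}$$

We now build the MARL problem. Form $\lfloor N/n_0\rfloor\ge N/(2n_0)$ disjoint groups of $n_0$ agents, and give group $l$ an independent copy $G_l$ of $G$. Any remaining agents are isolated and receive zero reward. Every policy plays the action $\theta_i$ deterministically, and $\mathcal G_O$ has no edges.

In each group, designate $\max\{1,m_0-1\}$ agents as controllers, and one controller as the leader. The controllers together have at least $D_0/2\ge q$ action coordinates. Let $\vartheta_l$ consist of $q$ of them.

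Only the leader has a nontrivial state. It starts at $0$, moves to a sign with mean $G_l(\vartheta_l)$, and then stays there. Each member of the group receives $r_0$ times the state of the leader. Thus $\mathcal G_S$ has edges from the controllers to the leader, and $\mathcal G_R$ has edges from the leader to its group. This gives $|\mathcal I_i^L|\le n_0$ and $|A_i|\le m_0$.

Each member of group $l$ has value $\gamma J_0G_l(\vartheta_l)$ if the leader starts at $0$, and a constant value if the leader starts at $\pm1$. Its Lipschitz constant is at most

$$\frac{J_0\lambda}{\ell\delta T}\lesssim\frac{J_0}{\delta\,\Theta^{3/4}} .$$

For $C$ large enough, (6) therefore places every realization in $\mathfrak M$.

An episode reveals exactly one sign per group. From the viewpoint of group $l$, the other groups can be simulated with independent randomness. So (13) applies to each group whenever fewer than $Q$ episodes are used. The groups involve disjoint coordinates, and therefore

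$$\mathbb E\|\nabla J^\delta(\hat\theta)\|^2\ge\frac N{2n_0}\cdot\frac12\Big(\frac{n_0\gamma J_0}{8\ell\delta T}\Big)^2=\frac{\gamma^2\Theta^2\epsilon}{256\,\ell^2T^2}\ge4\epsilon .$$

This expectation includes the random instance, so some fixed instance violates (1). Finally, $Q>D_0\Theta^3/(\ln\Theta)^C$ for $C$ large enough. ∎

*Proof of Corollary 1.* Here $\Theta=J_0L_0N\sqrt{n_0Nd}\,\epsilon^{-3/2}$ and $d\le ND_0$. Hence $\ln\Theta$ is of order $\ln(1/\epsilon)$, and $\Theta^{1/8}\ge\epsilon^{-1/6}$ for small $\epsilon$. Also,

$$\frac{J_0}{\delta\,\Theta^{3/4}}=\Theta^{1/4}\sqrt{\frac\epsilon{n_0N}}\le(J_0L_0)^{1/4}(D_0\epsilon)^{1/8}\le(J_0L_0)^{1/4}\epsilon^{5/48}.$$

Thus (6) holds for small $\epsilon$, and Theorems 1 and 2 give the two bounds. For fixed $N$, we have $d/N\le D_0\le d$, which gives the last assertion. ∎

## References

[1] G. Jing, H. Bai, J. George, A. Chakrabortty, and P. K. Sharma, "Distributed multi-agent reinforcement learning based on graph-induced local value functions," arXiv:2202.13046, 2022.

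[2] Y. Zhang and M. M. Zavlanos, "Cooperative multi-agent reinforcement learning with partial observations," arXiv:2006.10822, 2020.

[3] Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos, "A new one-point residual-feedback oracle for black-box learning and control," arXiv:2006.10820, 2020.

[4] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Foundations of Computational Mathematics*, vol. 17, pp. 527–566, 2017.

[5] G. Kornowski and O. Shamir, "An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization," *Journal of Machine Learning Research*, 2024.

[6] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[7] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, "Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls," arXiv:2610.00275, 2026.

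[8] C. Liu, Z. Wan, H. Ye, and J. C. S. Lui, "Stochastic non-smooth non-convex optimization with decision-dependent distributions," arXiv:2605.06549, 2026.

[9] Y. Tang, Z. Ren, and N. Li, "Zeroth-order feedback optimization for cooperative multi-agent systems," arXiv:2011.09728, 2020.

[10] G. Qu, A. Wierman, and N. Li, "Scalable reinforcement learning of localized policies for multi-agent networked systems," in *Learning for Dynamics and Control*, 2020.

[11] B. G. Le and V. C. Ta, "Explicit credit assignment through local rewards and dependence graphs in multi-agent reinforcement learning," arXiv:2601.21523, 2026.

[12] K. Balasubramanian and S. Ghadimi, "Zeroth-order nonconvex stochastic optimization: Handling constraints, high-dimensionality and saddle-points," arXiv:1809.06474, 2018.

[13] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," in *NeurIPS*, 2019.

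[14] M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi, "One sample stochastic Frank-Wolfe," in *AISTATS*, 2020.

[15] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, "Second-order information in non-convex stochastic optimization: Power and limitations," in *COLT*, 2020.

[16] H. Tran and A. Cutkosky, "Better SGD using second-order momentum," in *NeurIPS*, 2022.

[17] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, pp. 221–253, 1999.

[18] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, vol. 39, pp. 1012–1041, 2011.

[19] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM Journal on Optimization*, vol. 3, pp. 60–80, 1993.

[20] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

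[21] S. Bernstein, "Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 2, no. 2, pp. 169–190, 1938.
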